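# A Note on Delta Sequence Density Estimates under Mixing: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorem 2.1 of Ahmad (1980) asserts that delta sequence estimates of a Sobolev density keep their iid mean square rate under each of three mixing hypotheses. We give a short, self-contained proof of its two parts on uniform mixing and $\psi$-mixing, under the original summability conditions. The remaining part, on strong mixing, is false as stated. The rate holds if the strong mixing bound vanishes at some lag. For every strictly positive bound, however fast it decays, the rate can fail for the histogram of a uniform density.

AMS Subject Classification: Primary 62G05; Secondary 60G10.

Key words and phrases: Delta sequences, marginal density, mixing, variance of partial sums, counterexample.

## 1. Introduction and Definitions.

Walter and Blum (1979) obtained mean square rates for a class of density estimates that includes kernel, series and histogram estimates. Theorem 2.1 of Ahmad (1980) carries their rate over to stationary sequences under (i) strong mixing, (ii) uniform mixing and (iii) $\psi$-mixing, each with a summability condition.

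The proof given there bounds the covariances one at a time. After its display (2.6), it uses $E|\delta_m|^r\le CE\delta_m^2$ for $r>2$, with $C$ independent of $m$. This inequality is false: for the histogram the ratio of the two moments is $m^{r-2}$. The error affects Part (i), and also Part (ii) when the exponent $r$ in its hypothesis exceeds 2. **Part (i) cannot be proved as stated, and we disprove it in Section 3.** In Section 2 we prove Parts (ii) and (iii) in full, together with Part (i) for bounds that vanish at some lag. Those are the only bounds for which Part (i) is true in general.

The main step is a linear bound on the variance of a partial sum, and the bound itself is known. It follows from the dyadic induction of Ibragimov (1975) and Peligrad (1982), which applies under a weaker condition, or from the martingale decomposition of McLeish (1975). For kernel estimates under maximal correlation conditions see Bradley (1983) and Zhao and Lin (2013). The shortest earlier route known to us is the induction in Proposition 2.1 of Peligrad and Utev (2005), followed by estimating and summing conditional expectations of block sums.

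Our proof correlates a single observation with whole blocks and reads the bound off one quadratic inequality. It needs no induction, conditional expectations, discarded blocks or moments above the second. Dyadic blocks come from the works just cited. The device of bounding a maximum of normalized second moments by its own square root occurs in Proposition 2.3 of Peligrad and Utev (2005). We also prove the classical covariance inequalities (see Ibragimov (1962)) and the bias estimate of Walter and Blum, so that Section 2 relies on no outside lemma.

Throughout, $X_1,X_2,\dots$ is strictly stationary, with marginal density $f$ on an interval $I=(a,b)$, which may be unbounded. For random variables we write $\|U\|=(EU^2)^{1/2}$.

**Definition 1.1.** *Two events or random variables are $k$ apart if, for some $l$, the first is determined by $X_1,\dots,X_l$ and the second by $X_{l+k},X_{l+k+1},\dots$. Let $\phi_i(k)\downarrow0$. The sequence is $\phi_1$-, $\phi_2$- or $\phi_3$-mixing if, whenever $A$ and $B$ are $k$ apart, $|P(AB)-P(A)P(B)|$ is at most*

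$$\phi_1(k),\qquad \phi_2(k)P(A),\qquad\text{or}\qquad \phi_3(k)P(A)P(B),$$

*respectively.*

These are strong, uniform and $\psi$-mixing. Ahmad (1980) calls the $\phi_i$ "integer-valued". Taken literally, this would make them vanish at some lag, and Theorem 2.1 below would then give all three of his parts. His summability conditions and his Remark 2.2 show that real values are meant.

**Definition 1.2.** *Bounded measurable functions $\delta_m$ on $I\times I$ form a delta sequence if $\int_I\delta_m(x,t)\psi(t)\,dt\to\psi(x)$ for all $x\in I$ and all smooth $\psi$ with compact support in $I$. Let $\delta_m^{(-k)}$ be the $k$-fold integral of $\delta_m$ in $t$, starting from $a$, and put*

$$D_k(t)=\delta_m^{(-k)}(x,t)-\frac{(t-x)_+^{k-1}}{(k-1)!},$$

*where $(t-x)_+^0=1_{\{t\ge x\}}$. For an integer $s\ge1$, $q\ge1$ and $0<\beta\le s-1+q^{-1}$, the sequence has $(s,q)$ rate $m^{-\beta}$ if, uniformly in $x\in I$,*

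$$\int_I\delta_m^2(x,t)\,dt=O(m),\qquad \|D_s\|_q=O(m^{-\beta}),\qquad D_k(b)=O(m^{-\beta})\quad(1\le k\le s).\tag{1.1}$$

Values at endpoints are limits. Ahmad (1980) prints $(x-t)_+$, a misprint for $(t-x)_+$, since the subtracted term is the $k$-fold integral from $a$ of the unit mass at $x$.

The space $W_p^{(s)}(I)$ consists of the functions $f$ with $f,\dots,f^{(s-1)}$ absolutely continuous and $f^{(s)}\in L^p(I)$. The estimate under study is

$$\hat f_{m,n}(x)=n^{-1}\sum_{j=1}^n\delta_m(x,X_j).$$

## 2. Mean Square Rates.

**THEOREM 2.1.** *Let $f\in W_p^{(s)}(I)$, and let $\{\delta_m\}$ be a delta sequence of $(s,q)$ rate $m^{-\beta}$, where $p^{-1}+q^{-1}=1$. Assume that $\{X_j\}$ is one of the following:*

*(i) $\phi_1$-mixing, with $\phi_1(k)=0$ for some $k$;*

*(ii) $\phi_2$-mixing, with $\sum_k\phi_2(k)^{1-1/r}<\infty$ for some $r>1$;*

*(iii) $\phi_3$-mixing, with $\sum_k\phi_3(k)<\infty$.*

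*Then $\hat f_n=\hat f_{m,n}$, with $m=\lfloor n^{1/(1+2\beta)}\rfloor$, satisfies*

$$\sup_{x\in I}E[\hat f_n(x)-f(x)]^2=O\big(n^{-1+1/(1+2\beta)}\big).\tag{2.1}$$

**Proof.** *Correlations.* Let $\rho(k)\le1$ be the least constant such that $|\mathrm{Cov}(U,V)|\le\rho(k)\|U\|\|V\|$ for all square integrable $U,V$ that are $k$ apart. By approximation it suffices to consider $U=\sum u_i1_{A_i}$ and $V=\sum v_j1_{B_j}$, built on finite partitions. With $d_{ij}=P(A_iB_j)-P(A_i)P(B_j)$, the Schwarz inequality gives

$$\mathrm{Cov}(U,V)^2=\Big(\sum_{i,j}u_iv_jd_{ij}\Big)^2\le\Big(\sum_{i,j}u_i^2|d_{ij}|\Big)\Big(\sum_{i,j}v_j^2|d_{ij}|\Big).$$

Under $\phi_3$-mixing this yields $\rho\le\phi_3$ at once. Under $\phi_2$-mixing, grouping the $B_j$ by the sign of $d_{ij}$ gives $\sum_j|d_{ij}|\le2\phi_2(k)P(A_i)$. Since always $\sum_i|d_{ij}|\le2P(B_j)$, we get $\rho\le2\phi_2^{1/2}$.

A nonincreasing summable sequence is $O(1/k)$. Hence $\rho(k)=O(k^{-r/(2r-2)})$ in case (ii) and $\rho(k)=O(k^{-1})$ in case (iii). Both exponents exceed $1/2$, and in case (i) $\rho$ is eventually zero. In all cases, therefore,

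$$\Lambda=\sum_{i\ge0}2^{i/2}\rho(2^i)<\infty.\tag{2.2}$$

*Variance.* Fix $x,m,n$ and put

$$Y_j=\delta_m(x,X_j)-E\delta_m(x,X_j),\qquad S_k=Y_1+\dots+Y_k,\qquad M=\max_{k\le n}\frac{\|S_k\|}{\sqrt k}.$$

For $2\le j\le n$, cut $Y_2+\dots+Y_j$ into the blocks with indices in $(2^i,2^{i+1}]$, $i\ge0$; the last block may be incomplete. Block $i$ has at most $2^i$ terms, so by stationarity its norm is at most $2^{i/2}M$. Also, $Y_1$ and block $i$ are $2^i$ apart. Thus

$$|E\,Y_1(Y_2+\dots+Y_j)|\le\Lambda\|Y_1\|M.$$

Since $\|Y_1\|\le M$, stationarity gives, for every $k\le n$,

$$ES_k^2=k\|Y_1\|^2+2\sum_{j=2}^kE\,Y_1(Y_2+\dots+Y_j)\le k(1+2\Lambda)\|Y_1\|M.$$

Dividing by $k$ and maximizing, we find $M^2\le(1+2\Lambda)\|Y_1\|M$. So $M\le(1+2\Lambda)\|Y_1\|$, and

$$\mathrm{Var}\,\hat f_{m,n}(x)\le\frac{M^2}{n}\le\frac{(1+2\Lambda)^2\|f\|_\infty}{n}\int_I\delta_m^2(x,t)\,dt.\tag{2.3}$$

*Bias.* First, $f,\dots,f^{(s-1)}$ are bounded. To see this, cover $I$ by subintervals $J$ of one fixed length, at most 1. On each $J$ write $f=Q+R$, with $Q$ the Taylor polynomial of degree $s-1$ at the midpoint. Then $|R^{(k)}|\le\|f^{(s)}\|_p$ for $k<s$, so $\int_J|Q|\le1+\|f^{(s)}\|_p$. All norms on polynomials of degree below $s$ are equivalent, so $Q$ and its derivatives are bounded independently of $J$.

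The function $D_1$ has derivative $\delta_m(x,\cdot)$, apart from a jump of $-1$ at $x$, and $D_k'=D_{k-1}$ for $k\ge2$. For $a<a'<x<b'<b$, integrating by parts $s$ times gives

$$\int_{a'}^{b'}\delta_m(x,t)f(t)\,dt-f(x)=\sum_{k=1}^s(-1)^{k-1}\big[D_kf^{(k-1)}\big]_{a'}^{b'}+(-1)^s\int_{a'}^{b'}D_sf^{(s)}.$$

Let $a'\downarrow a$ and $b'\uparrow b$. Since $D_k(a)=0$, Hölder's inequality and (1.1) give

$$|E\hat f_{m,n}(x)-f(x)|\le\sum_{k=1}^s|D_k(b)|\,\|f^{(k-1)}\|_\infty+\|D_s\|_q\|f^{(s)}\|_p=O(m^{-\beta}).\tag{2.4}$$

By (1.1), (2.3) and (2.4), the mean square error is $O(m/n+m^{-2\beta})$ uniformly in $x$. The stated choice of $m$ gives (2.1). □

**Remark 2.2.** Mixing entered only through (2.2). It is therefore enough that $\phi_2(k)=O(k^{-1-\varepsilon})$ or $\phi_3(k)=O(k^{-1/2-\varepsilon})$ for some $\varepsilon>0$. In particular, the factor $\ln n$ in Remark 2.2 of Ahmad (1980) is unnecessary in its $\phi_2$ and $\phi_3$ cases.

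The same variance bound gives Parts (ii) and (iii) of Ahmad's Theorem 2.4. A delta sequence on the line is of *Fejér type* if $\int\delta_m(x,t)\,dt=1$ and $0\le\delta_m(x,t)\le Cm/(1+m^2(t-x)^2)$.

**THEOREM 2.3.** *Let $f$ be a bounded density on the line that is Lipschitz of order $\lambda\in(0,1)$ at $0$, and let $\{\delta_m\}$ be of Fejér type. Under (i), (ii) or (iii) of Theorem 2.1, and with $m=\lfloor n^{1/(1+2\lambda)}\rfloor$,*

$$E[\hat f_{m,n}(0)-f(0)]^2=O\big(n^{-1+1/(1+2\lambda)}\big).$$

**Proof.** We have $\int\delta_m^2(0,t)\,dt\le Cm$, so the variance is $O(m/n)$ by (2.3). As $f$ is bounded, $|f(t)-f(0)|\le L|t|^\lambda$ for all $t$ and some $L$. The bias is thus at most

$$CL\int\frac{m|t|^\lambda}{1+m^2t^2}\,dt=O(m^{-\lambda}).\qquad\square$$

## 3. Failure of the Rate under Strong Mixing.

Part (i) of Ahmad's theorem claims (2.1) whenever $\sum_k\phi_1(k)^\theta<\infty$, where $\theta=1-r_1^{-1}-r_2^{-1}\in(0,1)$. The next theorem, with $\phi_1(k)=2^{-k}$ for instance, refutes this. The construction lets rare values persist for a long time, an idea familiar from counterexamples to the central limit theorem such as those of Doukhan, Massart and Rio (1994).

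Take $I=(-1,1)$ and $f=1/2$, which lies in every $W_p^{(1)}(I)$. Fix $1\le q<\infty$ and put $\beta=1/q$. The histogram is the delta sequence

$$\delta_m(x,t)=m\,1_{\{\lfloor mx\rfloor=\lfloor mt\rfloor\}}.$$

It has $(1,q)$ rate $m^{-\beta}$, because $\int\delta_m^2\,dt=m$, $|D_1|\le1$, $D_1(1)=0$, and $D_1$ vanishes outside a cell of length $1/m$.

**THEOREM 3.1.** *Let $\phi_1(k)\downarrow0$ with $\phi_1(k)>0$ for all $k$. There is a strictly stationary $\phi_1$-mixing sequence, uniformly distributed on $(-1,1)$, for which the following hold with $m=\lfloor n^{1/(1+2\beta)}\rfloor$.*

*(a) For the histogram, $n^{1-1/(1+2\beta)}E[\hat f_n(0)-f(0)]^2\to\infty$.*

*(b) For another delta sequence of $(1,q)$ rate $m^{-\beta}$, $E[\hat f_n(x)-f(x)]^2\to\infty$ at every $x\in I$.*

**Proof.** *The process.* Choose $1=h_0\ge h_1\ge\dots>0$ with $\sum_{i\ge k}h_i\le\phi_1(k)$ for $k\ge1$. For example, $h_i=2^{-i}\min(1,\phi_1(i))$ for $i\ge1$ will do. Let $\xi_l$, $l\in\mathbb Z$, be independent and uniform on $(0,1)$, and set

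$$W_j=\min\{\xi_l:\ l\le j,\ \xi_l\le h_{j-l}\}.$$

The set contains $\xi_j$, and it is almost surely finite by the Borel–Cantelli lemma. For $0\le w\le1$, write $c_i=\min(w,h_i)$. Then

$$\{W_j>w\}=\bigcap_{l\le j}\{\xi_l>c_{j-l}\},\qquad F(w):=P(W_j\le w)=1-\prod_{i\ge0}(1-c_i).\tag{3.1}$$

The function $F$ is continuous and strictly increasing on $[0,1]$, so $F(W_j)$ is uniform on $(0,1)$. Put $X_j=2F(W_j)$ if $F(W_j)<1/2$, and $X_j=2F(W_j)-2$ otherwise. This sequence is strictly stationary and uniform on $I$.

*Mixing.* Let $A$ be determined by $(X_j)_{j\le0}$ and $B$ by $(X_j)_{j\ge k}$. Define $B'$ in the same way as $B$, but omit all $l\le0$ from the minima $W_j$, $j\ge k$. Then $B'$ is independent of $A$. The omission changes nothing unless $\xi_l\le h_{k-l}$ for some $l\le0$. Hence

$$|P(AB)-P(A)P(B)|=\big|E(1_A-P(A))(1_B-1_{B'})\big|\le\sum_{i\ge k}h_i\le\phi_1(k).$$

*A lower bound for the histogram.* We claim that, for positive integers $K,m,n$,

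$$\mathrm{Var}\,\hat f_{m,n}(0)\ge\frac{Km}{8n}\qquad\text{if } K\le n\ \text{ and }\ 4Kmh_{4K}>1.\tag{3.2}$$

Put $u=1/(2m)$ and choose $w$ with $F(w)=u$. Almost surely, $\hat f_{m,n}(0)=(m/n)\sum_{j=1}^nZ_j$, where $Z_j=1_{\{W_j\le w\}}$. Since the $c_i$ are nonincreasing, (3.1) gives

$$P(W_0>w,\ W_k>w)=(1-u)\prod_{i<k}(1-c_i).$$

The last product is at least $1-u$ and also at least $1-kw$. As $u\le1/2$,

$$\mathrm{Cov}(Z_0,Z_k)=(1-u)\Big[\prod_{i<k}(1-c_i)-(1-u)\Big]\ge\tfrac12(u-kw)_+.\tag{3.3}$$

Moreover,

$$4K\min(w,h_{4K})\le\sum_ic_i\le-\ln(1-u)\le2u=1/m.$$

Because $4Kh_{4K}>1/m$, the minimum must be $w$, and so $Kw\le u/2$. By (3.3), all covariances are nonnegative, and those at lags below $K$ are at least $u/4$. Each index in $\{1,\dots,n\}$ is at distance less than $K$ from at least $K$ such indices. The variance is therefore at least $(m/n)^2nKu/4$, which is (3.2).

(a) For each fixed $K$, the conditions in (3.2) hold for all large $n$. Thus $(n/m)\mathrm{Var}\,\hat f_n(0)\to\infty$, as required.

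(b) For each $m$, choose an integer $N=N_m\ge m^3$ so large that $4nNh_{4n}>1$ for all of the finitely many $n$ with $\lfloor n^{1/(1+2\beta)}\rfloor=m$. Put

$$\tilde\delta_m(x,t)=\delta_m(x,t)+(m/N)^{1/2}\delta_N(0,t).$$

The added term has squared $L^2$ norm $m$ and $L^1$ norm at most $1/m$. So $\{\tilde\delta_m\}$ is again a delta sequence of $(1,q)$ rate $m^{-\beta}$. Its estimate satisfies $\tilde f_n(x)\ge(m/N)^{1/2}\hat f_{N,n}(0)\ge0$. By (3.2) with $K=n$,

$$E\tilde f_n(x)^2\ge(m/N)\,\mathrm{Var}\,\hat f_{N,n}(0)\ge m/8\to\infty.\qquad\square$$

**Remark 3.2.** On the whole line the histogram is of Fejér type, and the uniform density on $(-1,1)$ is Lipschitz at $0$. Hence (3.2) also disproves Part (i) of Ahmad's Theorem 2.4. Our process has ties, so it does not conflict with results that assume bounded joint densities, such as those in Bosq (1998).

**Remark 3.3.** A slower rate survives for suitably bounded delta sequences. Let $f$ and $\{\delta_m\}$ be as in Theorem 2.1. Assume also that $|\delta_m|\le Cm$, and that $\{X_j\}$ is $\phi_1$-mixing with $\sum_k\phi_1(k)^\theta<\infty$ for some $0<\theta<1$.

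Bounded variables that are $k$ apart satisfy $|\mathrm{Cov}(U,V)|\le4\phi_1(k)\|U\|_\infty\|V\|_\infty$ (Ibragimov and Linnik (1971), Theorem 17.2.1). With the Schwarz inequality, this gives

$$|\mathrm{Cov}(Y_1,Y_{1+k})|\le C'\min\{m,m^2\phi_1(k)\}\le C'm^{1+\theta}\phi_1(k)^\theta.$$

Summing over $k$ and using (2.4), we obtain

$$\sup_{x\in I}E[\hat f_{m,n}(x)-f(x)]^2=O\big(m^{1+\theta}/n+m^{-2\beta}\big).$$

This is $O(n^{-2\beta/(1+\theta+2\beta)})$ for $m=\lfloor n^{1/(1+\theta+2\beta)}\rfloor$. For the rectangular kernel, the bound is essentially Proposition 3.1 of Johannes and Subba Rao (2007).

The exponent $1+\theta$ in the variance term cannot be lowered. For any $\gamma>1/\theta$, take $h_i=(i+1)^{-1-\gamma}$ in the construction above. Then $\phi_1(k)=\sum_{i\ge k}h_i=O(k^{-\gamma})$ meets the summability condition. For small $c>0$ and large $m\le n$, (3.2) applies with $K=\lfloor cm^{1/\gamma}\rfloor$. The variance is then at least a positive constant times $m^{1+1/\gamma}/n$.
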